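\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ALCFI}{\mathcal{ALCFI}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\FK}{\mathsf{FK}}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\FNL}{\mathsf{FNL}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\SAC}{\mathsf{SAC}}
\newcommand{\CC}{\mathsf{CC}}
\newcommand{\PT}{\mathsf{PTime}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Start}{\mathsf{Start}}
\newcommand{\Call}{\mathsf{Call}}
\newcommand{\lev}{\mathrm{lev}}

\title{Every Level of NC above NC$^1$ Is the Data Complexity\\ of a Horn Ontology of Depth One}
\author{Claude}
\date{Autonomous unpublished manuscript}

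\begin{document}
\maketitle

\begin{abstract}
We study the data complexity of individual description logic TBoxes below polynomial time. Lutz and Wolter proved a $\PT$/$\mathsf{coNP}$-dichotomy for $\ALCFI$-TBoxes of depth one and asked for further dichotomies, such as between $\NL$ and $\PT$. We show that each of the logspace-uniform classes $\NC^k$ ($k\ge2$), $\AC^k$ and $\SAC^k$ ($k\ge1$) is exactly the complexity of query evaluation w.r.t.\ some Horn-$\ALCFI$-TBox of depth one. For $\NC^k$ and $\AC^k$, the exponent may be any rational number in the stated range. Hence, unless the $\NC$ hierarchy collapses, the tractable TBoxes of depth one have no finite classification: their complexities include a densely ordered chain strictly between $\NL$ and $\PT$. Another such TBox is complete for the comparator circuit class $\CC$. The results are proved under the standard name assumption and with no restriction on the symbols used in the data.
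\end{abstract}

\section{Introduction}

The cost of querying data through an ontology depends on the ontology, and the language in which it is written gives only an upper bound. Lutz and Wolter \cite{LW17} therefore proposed to classify single description logic TBoxes by the data complexity of the queries posed w.r.t.\ them. Their theory is most complete for $\ALCFI$-TBoxes of depth one, in which quantifiers are not nested. Such a TBox is either $\mathsf{coNP}$-hard, or all queries can be rewritten into monadic Datalog with inequality.

The next step is to classify the tractable TBoxes, since this determines which of them allow evaluation in small space or in parallel. Lutz and Wolter ask for further dichotomies, for instance between $\NL$ and $\PT$. They also conjecture that, for $\ALCFI$-TBoxes of depth one, membership in $\AC^0$, $\mathsf{LogSpace}$, $\NL$ and $\PT$ is decidable \cite[Section~8]{LW17}. Later work suggests that the list of complexities might be short: every ontology-mediated query that consists of an $\mathcal{EL}$-TBox and a conjunctive query is in $\AC^0$, $\NL$-complete or $\PT$-complete \cite{LS22}.

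We show that for $\ALCFI$ no finite list suffices, unless the $\NC$ hierarchy collapses. Our results are the following. As in \cite{LW17}, we make the standard name assumption. Circuit classes are logspace-uniform and reductions are logspace many-one reductions.

\medskip\noindent
1. For each of $\NC^k$ ($k\ge2$), $\AC^k$ ($k\ge1$) and $\SAC^k$ ($k\ge1$), there is a Horn-$\ALCFI$-TBox of depth one for which query evaluation is complete for that class.

\medskip\noindent
This means that all positive existential queries are in the class and that one atomic query is hard for it. The case $\SAC^1$ is that of $\mathsf{LogCFL}$.

\medskip\noindent
2. The same holds for $\NC^\alpha$ ($\alpha\ge2$), $\AC^\alpha$ ($\alpha\ge1$) and $\AC^\alpha(\NL)$ ($\alpha>0$), for all rational $\alpha$ in these ranges.

\medskip\noindent
The last class consists of the problems solvable by $O(\log^\alpha n)$ rounds of $\NL$ computations. It follows that there is no $\NL$/$\PT$-dichotomy unless $\NC=\NL$ or $\NC=\PT$. If the $\NC$ hierarchy does not collapse, the complexities of these TBoxes include a chain ordered like the positive rationals.

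\medskip\noindent
3. There is a Horn-$\ALCFI$-TBox of depth one, with a single concept name, for which query evaluation is $\CC$-complete.

\medskip\noindent
The class $\CC$ is conjectured to be incomparable with $\NC$ \cite{MS92,CFL14}. If this is so, there is no $\NC$/$\PT$-dichotomy either.

\medskip
Points~1 and~2 require a fixed TBox that evaluates all circuits of depth $\log^k n$ but cannot be used to evaluate deeper ones. There are two obstacles. First, Horn TBoxes are unraveling tolerant \cite{LW17}. They cannot verify that an ABox is a grid or, more generally, that two paths meet. Second, an ABox may assert any concept name. It can thus claim that a check has succeeded when it has not.

To overcome the first obstacle, we require certain values to be computed twice, with the second computation starting only after the first has finished. If the two computations share a node, then the derivation is circular and produces nothing. Otherwise they are disjoint, and an algorithm can follow the smaller one. To overcome the second obstacle, the signal that starts the second computation carries the result of the first. An ABox that forges this signal must disclose the result or be inconsistent. Nesting $k$ copies of the mechanism gives depth $\log^k n$.

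We do not settle the decidability conjecture. Our results show that, unless $\NC$ collapses, it cannot be proved by sorting the TBoxes into finitely many complexity degrees.

\subsection*{Related Work}

Data complexity at the level of logics is studied in \cite{CDL13}. Non-uniform analyses began with \cite{LW17} for TBoxes and \cite{BCLW14} for ontology-mediated queries. Hernich et al.\ \cite{HLPW17} proved that $\PT$ query evaluation is decidable for $\mathcal{ALCHIQ}$-TBoxes of depth one. The closest classification below $\PT$ is the trichotomy for $\mathcal{EL}$ of Lutz and Sabellek \cite{LS22}. Since our hard queries are atomic, that result has no analogue with finitely many classes for Horn-$\ALCFI$ or Horn-$\mathcal{SHIQ}$, unless $\NC$ collapses. Recent papers give sufficient conditions for evaluation in $\NL$ and for rewriting into graph query languages \cite{ABO26,CGM26}.

The non-dichotomy theorem for $\mathcal{ALCF}$ in \cite{LW17} is of a different kind. It uses non-Horn TBoxes of depth at least three that recognize grids, and it is stated up to polynomial time reductions. Non-Horn TBoxes of higher depth also encode constraint satisfaction problems, whose complexity below $\PT$ is studied in \cite{LT09}.

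The parallel complexity of Datalog was investigated in \cite{UVG88,AP93}. Halving the size of a derivation is a classical argument there and in the study of tree-size bounded alternation \cite{Ruz80}. Our upper bound uses this idea. Circuits with restricted fan-out and the class $\CC$ are due to Mayr and Subramanian \cite{MS92}; see also \cite{Fed01,CFL14}. Point~3 rests on the observation that functional roles can impose their restriction.

\section{Preliminaries}\label{sec:prelim}

We use the syntax and semantics of \cite{LW17}. A \emph{role} is a role name $r$ or its inverse $r^-$. An \emph{ABox} is a finite set of assertions $A(a)$ and $r(a,b)$ and may use any concept and role names. By the standard name assumption, distinct individual names denote distinct elements. An ABox that gives some individual two $r$-successors is thus inconsistent with $\mathsf{func}(r)$. Positive existential queries (PEQs) include conjunctive queries and \emph{atomic queries} $A(x)$, and are evaluated under certain answer semantics.

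A \emph{rule TBox} consists of functionality assertions and concept inclusions (CIs)
\[
C_1\sqcap\dots\sqcap C_m\sqsubseteq E,
\]
where each $C_l$ has the form $A$, $\exists r.A$ or $\exists r.\top$, and $E$ has the form $A$, $\forall r.A$ or $\bot$. Here $A$ is a concept name and $r$ a role. Every rule TBox is a Horn-$\ALCFI$-TBox of depth one.

The \emph{saturation} of an ABox $\A$ is obtained by exhaustively applying the CIs with $E\ne\bot$. This adds concept assertions only, and all of them hold in every model of $\T$ and $\A$. The ABox is consistent w.r.t.\ $\T$ iff its saturation is a model of $\T$. In that case, the certain answers to a PEQ are its answers in the saturation.

We write $\log n$ for $\max(1,\lceil\log_2 n\rceil)$. For rational $\alpha\ge0$, the following classes are defined by logspace-uniform circuit families of polynomial size and depth $O(\log^\alpha n)$:
\begin{itemize}
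\item $\NC^\alpha$, with Boolean gates of bounded fan-in;
\item $\AC^\alpha$, with negation and unbounded $\wedge$ and $\vee$;
\item $\SAC^\alpha$, with bounded $\wedge$, unbounded $\vee$, and negation only at the inputs;
\item $\AC^\alpha(\NL)$, like $\AC^\alpha$ but with additional oracle gates for reachability in a directed graph given by its adjacency matrix.
\end{itemize}
We have $\AC^0(\NL)=\NL$ \cite{Imm88,Sze88} and $\NL\subseteq\mathsf{LogCFL}=\SAC^1\subseteq\AC^1\subseteq\NC^2$ \cite{Ven91}. Hence $\NC^\alpha\subseteq\AC^\alpha(\NL)\subseteq\NC^{\alpha+2}$. The class $\NC=\bigcup_k\NC^k$ \emph{collapses} if $\NC=\NC^k$ for some $k$.

For a class $\K$, let $\FK$ be the class of polynomially bounded functions whose output length and output bits can be decided in $\K$. Call $\K$ \emph{admissible} if it contains $\NL$, is closed under complement, and $\FK$ is closed under composition. The class $\NL$ is admissible. So are
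\begin{equation}\label{eq:list}
\NC^\alpha\ (\alpha\ge2),\quad \AC^\alpha\ (\alpha\ge1),\quad \AC^\alpha(\NL)\ (\alpha>0),\quad \SAC^\alpha\ (\alpha=1,2,\dots),
\end{equation}
since circuits can be composed. For $\SAC^\alpha$ this uses closure under complement \cite{BCDRT89}.

\begin{definition}
\emph{Query evaluation w.r.t.\ $\T$ is in $\K$} if the evaluation problem for $(\T,q)$ is in $\K$ for every PEQ $q$. It is \emph{$\K$-complete} if, in addition, the problem is $\K$-hard for some atomic query.
\end{definition}

If $\K$ is admissible and $\T$ is a rule TBox, then membership in $\K$ follows once we can decide consistency in $\K$ and compute the saturation of consistent ABoxes in $\FK$.

\section{Circuits with Slow Gates}

To treat the classes in (\ref{eq:list}) together, we use circuits in which only some gates contribute to the depth.

\begin{definition}
A \emph{basis} $\B$ consists of a finite set $D$ with $1\in D$ and finitely many partial operations on $D$, each declared \emph{fast} or \emph{slow}. The identity and all constants from $D$ are fast operations. Slow operations have positive arity.
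\end{definition}

A \emph{$\B$-circuit} is a finite acyclic graph of gates, each with an operation and a list of inputs of matching length. It is \emph{sound} if bottom-up evaluation is defined at every gate. Paths lead from gates to their inputs. The \emph{delay} of a circuit is the maximum number of slow gates on a path. A \emph{grading of height $d$} is a map $\lev$ from the gates to $\{0,\dots,d\}$ such that $\lev(g')\le\lev(g)$ for every input $g'$ of $g$, with strict inequality if $g$ is slow.

\begin{definition}
A basis $\B$ \emph{represents $\K$ with exponent $\alpha$} if the following hold.
\begin{itemize}
\item[(H)] For every $L\in\K$ there is a logspace function that maps each word $x$ of length $n$ to a sound $\B$-circuit, a grading of height $O(\log^\alpha n)$, and a gate whose value is $1$ iff $x\in L$.
\item[(E)] For every $c$ there is a function in $\FK$ that, given $1^n$ and a sound $\B$-circuit with at most $n$ gates and delay at most $c\log^\alpha n$, returns the values of all gates. On other inputs its output is arbitrary.
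\end{itemize}
\end{definition}

\begin{lemma}\label{lem:bases}
Each class in (\ref{eq:list}) is represented with exponent $\alpha$ by some basis.
\end{lemma}

\begin{proof}
We use the following bases, omitting constants and the identity.
\[
\begin{array}{l|l|l|l}
\text{class} & D & \text{fast} & \text{slow}\\ \hline
\NC^\alpha & \{0,1\} & & \mathrm{nand}\\
\SAC^\alpha & \{0,1\} & \vee & \wedge\\
\AC^\alpha & \{0,1\} & \vee & \neg\\
\AC^\alpha(\NL) & \{0,1,0',1'\} & \vee,\ \mathrm{pass} & \sigma
\end{array}
\]
In the last row, $b\vee c$, $\mathrm{pass}(b,c')=b\wedge c$ and $\sigma(b)=(\neg b)'$ are defined only for $b,c\in\{0,1\}$.

\smallskip
(H) Take the circuit for inputs of length $n$ and a bound $d=O(\log^\alpha n)$ on its depth. Replace the input literals by their values on $x$. Make $d+1$ copies of every other gate, where copy $0$ is the constant $0$ and copy $t+1$ reads the copies $t$ of its inputs. Then copy $d$ has the correct value. It remains to express one layer by a sound $\B$-circuit with a grading of constant height.

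For the first three bases this is immediate, using De Morgan's laws where needed and replacing an unbounded disjunction by a chain of fast binary ones. In the fourth basis, $\neg b=\mathrm{pass}(1,\sigma(b))$ and $b'=\sigma(\neg b)$. Given the primed adjacency bits $e'_{uv}$ of a graph, reachability is computed by fast gates from the recurrence
\[
R_{t+1}(v)=R_t(v)\vee\bigvee\nolimits_u\mathrm{pass}(R_t(u),e'_{uv}).
\]

(E) For $\NC^\alpha$, first bypass all identity gates. The depth is now at most the delay. For each gate and each word in $\{1,2\}^*$ of length at most $\log n$, compute in logspace the gate reached by following that word, stopping at constants. With this table, a circuit of depth $O(\log n)$ advances the evaluation by $\log n$ layers: for each gate it evaluates a binary tree of depth $\log n$ whose leaves select current values by multiplexers (cf.\ \cite{CH85}). We need $O(\log^{\alpha-1}n)$ such blocks.

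For $\SAC^\alpha$ and $\AC^\alpha$, say that $v$ \emph{sees} $u$ if $u$ is a constant or a slow gate and there is a path from $v$ to $u$ on which all other gates are fast. This relation is in $\NL$, and the value of $v$ is the disjunction of the values of the gates it sees. In one round, recompute every slow gate from the current values of its inputs, and then take these disjunctions. Given the relation and the wiring, a round has constant depth in the respective circuit model. If the delay is $d$, then all values are correct after $d+1$ rounds.

For $\AC^\alpha(\NL)$ we also use rounds. In a sound circuit, primed values come from constants or slow gates through chains of identities. An unprimed gate has value $1$ iff it reaches a constant $1$ through identities, disjunctions, and first inputs of pass gates whose second input is $1'$. Thus one round is in $\FNL$.
\end{proof}

\section{From Circuits to TBoxes of Depth One}\label{sec:main}

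This section proves our central result.

\begin{theorem}\label{thm:transfer}
Let $\K$ be admissible and $k\ge1$ an integer. If $\B$ represents $\K$ with exponent $k$, then there is a rule TBox $\T_{\B,k}$ such that query evaluation w.r.t.\ $\T_{\B,k}$ is $\K$-complete.
\end{theorem}

\subsection{The TBox}

Let $a\ge2$ bound the arities in $\B$, and call $1,\dots,a$ \emph{ports}. For each port $j$ we use a role name $r_j$. An assertion $r_j(v,u)$ says that $v$ reads $u$ through port $j$.

Individuals represent nodes of the following \emph{kinds}. Each kind has a set $I$ of input ports, an operation $f$, and a \emph{rank} $\rho$.
\begin{itemize}
\item Each operation of $\B$, of arity $m$, is a kind with $I=\{1,\dots,m\}$ and rank $0$.
\item A \emph{tap} has $I=\{2\}$, computes the identity, and has rank $0$.
\item For $1\le i\le k$, an \emph{$i$-join} has $I=\{1,2\}$ and rank $i$. Its operation maps $(b,b)$ to $b$ and is undefined on unequal arguments.
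\end{itemize}
A \emph{label} $\lambda$ consists of a kind and a set $O$ of ports, those through which the node is read. We use a concept name $L_\lambda$ for each label.

Every individual has the \emph{registers} $\Val$, $\Start_i$ and $\Call_{i,j}$, for $1\le i\le k$ and all ports $j$. The register $\Val$ ranges over $D$. The others range over $D\cup\{*\}$, where $*$ is a new symbol. For a register $X$ and a value $b$ in its range, the concept name $X^b$ says that $X$ holds $b$.

Let $\mathrm{merge}(b_1,\dots,b_m)$ be $*$ if all arguments are $*$, including the case $m=0$. Otherwise it is the common value of the arguments different from $*$, and it is undefined if these disagree. A label with data $I,f,\rho,O$ has the following \emph{equations}, for $1\le i\le k$ and $j\in I$:
\begin{align}
\Val&=f\big((r_l.\Val)_{l\in I}\big)\ \text{ after }\Start_1,\dots,\Start_k \tag{V}\\
\Start_i&=\mathrm{merge}\big((r_l^-.\Call_{i,l})_{l\in O}\big) \tag{S}\\
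\Call_{i,j}&=* \qquad\text{if }\rho>i \tag{C1}\\
\Call_{i,j}&=r_1.\Val\ \text{ after }\Start_i\qquad\text{if }\rho=i\text{ and }j=2 \tag{C2}\\
\Call_{i,j}&=\Start_i\qquad\text{in all other cases.} \tag{C3}
\end{align}
Here $r.X$ denotes register $X$ of the $r$-successor. The registers listed behind ``after'' are additional arguments whose values are ignored. Each equation thus has the form $X=\varphi(Y_1,\dots,Y_m)$ for a partial function $\varphi$.

For every label $\lambda$, every equation of $\lambda$, and all values $b_1,\dots,b_m$ of its arguments, $\T_{\B,k}$ contains the CI
\[
L_\lambda\sqcap Y_1^{b_1}\sqcap\dots\sqcap Y_m^{b_m}\sqsubseteq X^{\varphi(b_1,\dots,b_m)}.
\]
In it, $(r.Y)^b$ stands for $\exists r.Y^b$, and the right-hand side is $\bot$ if $\varphi(b_1,\dots,b_m)$ is undefined. The TBox also contains $\mathsf{func}(r_j)$ and $\mathsf{func}(r_j^-)$ for every port $j$, and the CIs
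\begin{align}
L_\lambda\sqcap L_\mu&\sqsubseteq\bot&&\text{if }\lambda\ne\mu \tag{W1}\\
X^b\sqcap X^c&\sqsubseteq\bot&&\text{if }b\ne c \tag{W2}\\
L_\lambda\sqcap\exists r_j^-.\top&\sqsubseteq\bot&&\text{if $j$ is not in the set $O$ of $\lambda$} \tag{W3}\\
L_\lambda\sqcap\exists r_j.L_\mu&\sqsubseteq\bot&&\text{if $\mu$ is slow and $\lambda$ is not a join} \tag{W4}\\
\Start_i^b\sqcap\exists r_j^-.\Call_{i,j}^c&\sqsubseteq\bot&&\text{if }c\in D\text{ and }b\ne c. \tag{L}
\end{align}
This is a rule TBox.

\begin{example}
Let $k=1$. Suppose that a join $v$ reads $u_1$ and $u_2$, and that both of these have rank $0$ and read $z$. The value of $z$ waits for $\Start_1$ at $z$. By (S), (C3) and (C2), this waits, through $u_2$ and $v$, for the value of $u_1$, which waits for the value of $z$. So none of these values is derived.

An ABox can break the cycle by asserting $\Start_1^b(z)$. But if the value of $v$ is then derived, it also arrives at $z$ through $u_2$. By (L), the ABox is inconsistent unless this value is $b$. The value of $v$ can therefore be read off the ABox.
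\end{example}

We now describe the effect of $\T_{\B,k}$ on an arbitrary ABox $\A$. Call $\A$ \emph{well-formed} if, viewed as an interpretation, it satisfies the functionality assertions and (W1)--(W4). This can be checked in logspace, and all other ABoxes are inconsistent. Let $\A$ be well-formed.

A \emph{cell} is a pair $X(v)$ of a register and an individual. It is \emph{asserted} if $X^b(v)\in\A$ for some $b$. It \emph{has an equation} if $v$ has a label with an equation for $X$ and all role successors mentioned in that equation exist in $\A$. These successors are unique, so the equation determines a list of cells, the \emph{arguments} of $X(v)$.

The \emph{live} cells form the least set that contains the asserted cells and every cell that has an equation whose arguments are all live. The \emph{stage} of an asserted cell is $0$. The stage of any other live cell is the least positive integer that exceeds the stages of its arguments.

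A cell fails to be live iff, by following arguments through non-asserted cells, one can reach a cycle of non-asserted cells or a non-asserted cell without an equation. Hence the set of live cells is computable in $\FNL$.

A \emph{solution} assigns values to the live cells such that
\begin{enumerate}
\item[(a)] each asserted cell has its asserted value;
\item[(b)] each equation whose arguments are all live is defined and satisfied, even if its cell is asserted;
\item[(c)] if $r_j(v,u)\in\A$, the cell $\Call_{i,j}(v)$ is live with value $c\in D$, and $\Start_i(u)$ is live, then $\Start_i(u)$ has value $c$.
\end{enumerate}

\begin{lemma}\label{lem:solution}
A well-formed ABox $\A$ is consistent w.r.t.\ $\T_{\B,k}$ iff it has a solution. The solution is then unique, and the saturation of $\A$ is obtained by adding $X^b(v)$ for each live cell $X(v)$ with value $b$.
\end{lemma}

\begin{proof}
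Let $\mathcal I$ be a model. By induction on stages, for each live cell $X(v)$ there is a $b$ with $v\in(X^b)^{\mathcal I}$ such that $X^b(v)$ is in the saturation. By (W2), $b$ is unique. These values satisfy (a)--(c) because $\mathcal I$ is a model.

Conversely, take a solution and add the corresponding assertions to $\A$. If the left-hand side of a CI that stems from an equation holds at $v$, then the cell in question has an equation with live arguments. It is therefore live, and the CI holds by (b). The CIs (L) hold by (c), and the remaining axioms are clearly satisfied. So we have a model. Uniqueness follows from (a) and (b) by induction on stages.
\end{proof}

\subsection{The Upper Bound}

\begin{lemma}\label{lem:upper}
Under the assumptions of Theorem~\ref{thm:transfer}, query evaluation w.r.t.\ $\T_{\B,k}$ is in $\K$.
\end{lemma}

\begin{proof}
Let $\A$ be well-formed with $n$ individuals. We compute in $\FK$ an assignment that is the solution if there is one. This suffices by Lemma~\ref{lem:solution}, since (a)--(c) can then be checked in logspace.

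Let $W$ be the set of individuals $v$ such that $\Val(v)$ is live. Suppose that $v\in W$ and $\Val(v)$ is not asserted. By (V), $v$ has a label, it reads an element of $W$ through each of its input ports, and all cells $\Start_i(v)$ are live. By (C1)--(C3), all cells $\Call_{i,j}(v)$ with $j$ an input port are live as well.

Call such a $v$ \emph{exposed} if it is an $i$-join and there is a sequence of live cells that starts with $\Call_{i,2}(v)$, ends with an asserted cell, and uses only the following steps:
\begin{itemize}
\item from $\Call_{i,j}(p)$ to $\Start_i(u)$, where $r_j(p,u)\in\A$;
\item from $\Start_i(p)$ to $\Call_{i,j}(p)$, where the latter has equation (C3).
\end{itemize}
The sequence may consist of a single cell. In a solution, $\Call_{i,2}(v)$ has the same value as $\Val(v)$, by (C2) and (V). This value is in $D$, so each step preserves it, by (c) and (b). Hence the value of $\Val(v)$ is the one asserted at the end of the sequence.

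Call $v\in W$ \emph{known} if $\Val(v)$ is asserted or $v$ is exposed, and \emph{inner} otherwise. The known nodes and their values can be found in $\FNL$; if there are several candidate values, we take the first. Let $G$ be the circuit on $W$ in which known nodes are constants and inner nodes have the operations and inputs given by their labels. It is acyclic, because the stage of $\Val$ decreases from an inner node to its inputs. If there is a solution, then $G$ is sound and computes the values of the $\Val$ cells.

For $u\in W$, let $R_i(u)$ be the set of nodes $z$ reachable from $u$ by a path of inner nodes on which every node other than $z$ has rank at most $i$. Thus $u\in R_i(u)$ if $u$ is inner, and $R_i(u)=\emptyset$ if $u$ is known.

\medskip\noindent
{\bf Claim 1.} If $v$ is an inner $i$-join with inputs $u_1,u_2$, then $R_i(u_1)\cap R_i(u_2)=\emptyset$.

\medskip\noindent
Assume that $z$ is in both sets. Take a path $u_2=p_1,\dots,p_m=z$ that witnesses $z\in R_i(u_2)$, where $p_l$ reads $p_{l+1}$ through port $j_l$. Since $v$ and all $p_l$ are inner, the cells
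\[
\Call_{i,2}(v),\ \Start_i(p_1),\ \Call_{i,j_1}(p_1),\ \Start_i(p_2),\ \dots,\ \Start_i(p_m)
\]
are live. Each $\Call$ cell in this list has equation (C2) or (C3), and the first has (C2).

No cell in the list is asserted. Otherwise, take an asserted one and the last cell with equation (C2) at or before it. The latter is $\Call_{i,2}(p)$ for an inner $i$-join $p$. The part of the list between the two shows that $p$ is exposed, a contradiction.

So every cell in the list has an equation and a larger stage than its arguments. Moreover, every cell is an argument of the next one. For the $\Start$ cells this follows from (S) and (W3), and for the $\Call$ cells from (C2) and (C3). Comparing stages, we obtain
\[
\Val(u_1)<\Call_{i,2}(v)<\Start_i(z)<\Val(z)\le\Val(u_1).
\]
The first inequality is by (C2), the third holds because $z$ is inner, and the last because $z\in R_i(u_1)$. This contradiction proves Claim~1.

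\medskip
The numbers $|R_i(u)|$ can be computed in $\FNL$. Obtain a $\B$-circuit $G'$ from $G$ as follows. Replace each inner tap by an identity gate. Replace each inner $i$-join by an identity gate that reads an input $u$ of the join for which $|R_i(u)|$ is smallest. If $G$ is sound, then so is $G'$, with the same values. We continue to refer to the replaced inner joins as joins.

\medskip\noindent
{\bf Claim 2.} The delay of $G'$ is at most $(\log n+2)^k$.

\medskip\noindent
Consider a path in $G'$ without joins of rank greater than $i$. Along it, $|R_i|$ does not increase. By Claim~1, it is at least halved after each $i$-join. It lies between $1$ and $n$ at inner nodes, so the path has at most $\log n+1$ joins of rank $i$.

Let $N_i$ be the maximum number of joins on such a path. Cutting the path at its $i$-joins gives $N_i+1\le(\log n+2)(N_{i-1}+1)$, where $N_0=0$. Thus $N_k+1\le(\log n+2)^k$. By (W4), a slow gate on a path is either its first gate or directly preceded by a join. This proves Claim~2.

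\medskip
By (E), we obtain the values of all $\Val$ cells in $\FK$. For a live $\Start$ or $\Call$ cell, follow the arguments that are not listed behind ``after'', stopping at asserted cells and at $\Val$ cells. By induction on stages, its value in a solution is the merge of the values of the asserted cells and $\Val$ cells reached. This is another computation in $\FNL$. Altogether we have composed a constant number of functions from $\FK$.
\end{proof}

\subsection{The Lower Bound}

\begin{lemma}\label{lem:lower}
Under the assumptions of Theorem~\ref{thm:transfer}, evaluating $\Val^1(x)$ w.r.t.\ $\T_{\B,k}$ is $\K$-hard.
\end{lemma}

\begin{proof}
Take the circuit $G$ and the grading of height $d=O(\log^k n)$ provided by (H). Call a gate \emph{flat} if all its inputs are on its own level, and \emph{steep} if it has inputs and all of them are exactly one level lower. By inserting identity gates, we may assume that each gate is flat or steep. Slow gates are steep.

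Choose $m\ge2$ with $m=O(\log n)$ and $m^k>d$. For $0\le e\le d$, write $e=\sum_{i=1}^k e_i m^{i-1}$ with digits $e_i<m$. A \emph{context for $e$} is a tuple
\[
\pi=\big((w_1,t_1),\dots,(w_k,t_k)\big),
\]
where $w_i\in\{1,2\}^*$ has length $e_i$, and $t_i$ is a gate of $G$ or the symbol $*$. A context for a gate $g$ is a context for $e=d-\lev(g)$. There are at most $(2^m(|G|+1))^k$ contexts, which is polynomial in $n$.

Let $g$ be steep. Then $e+1\le d$, so there is a least $i$ with $e_i<m-1$. We call it the rank of $g$. For a context $\pi$ for $g$, define $\pi^1$ and $\pi^2$ as follows:
\begin{itemize}
\item the components below $i$ become $(\varepsilon,*)$;
\item component $i$ becomes $(w_i1,t_i)$ in $\pi^1$ and $(w_i2,g)$ in $\pi^2$;
\item the components above $i$ are unchanged.
\end{itemize}
Both are contexts for $e+1$, and hence for the inputs of $g$.

For each gate $g$, with inputs $g_1,\dots,g_s$, and each context $\pi$ for $g$, create a node $[g,\pi]$ with context $\pi$.
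\begin{itemize}
\item If $g$ is flat, then $[g,\pi]$ has the operation of $g$ as its kind and reads $[g_1,\pi],\dots,[g_s,\pi]$.
\item If $g$ is steep of rank $i$, then $[g,\pi]$ is an $i$-join. Through port $j\in\{1,2\}$ it reads a new node $[g,\pi,j]$ with context $\pi^j$. This node has the operation of $g$ as its kind and reads $[g_1,\pi^j],\dots,[g_s,\pi^j]$.
\end{itemize}
To make the inverse roles functional, consider a node $u=[g,\pi]$ that is read $h\ge1$ times. Add identity nodes $y_1,\dots,y_h$ and taps $x_1,\dots,x_h$, all with context $\pi$. Let $y_1$ read $u$ and $y_{l+1}$ read $y_l$ through port $1$, and let $x_l$ read $y_l$ through port $2$. Redirect the $l$-th of the original edges into $u$ to $x_l$.

The ABox $\A$ consists of the resulting role assertions and one label for each node, where $O$ is the set of ports through which the node is actually read. It can be constructed in logspace. It is well-formed, its graph is acyclic, and it has no asserted cells. A node of rank $0$ has the same context as the nodes it reads. From now on we disregard the cells $\Call_{i,j}(v)$ where $j$ is not an input port of $v$; they are neither live nor arguments. All other cells have equations.

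\medskip\noindent
{\bf Claim.} All cells are live.

\medskip\noindent
It suffices to show that the argument relation has no cycle. Order the words over $\{0,1,2,3\}$ lexicographically. For $w\in\{1,2\}^*$, we have
\begin{equation}\label{eq:dfs}
w0<w10<w13<w20<w23<w3.
\end{equation}
Thus $w0$ and $w3$ behave like the times at which a depth-first traversal enters and leaves $w$. If the context of $v$ has the words $w_1,\dots,w_k$, set
\begin{align*}
\tau(\Val(v))&=(w_k3,\dots,w_13),\\
\tau(\Start_i(v))&=(w_k3,\dots,w_{i+1}3,\ w_i0,\ 0,\dots,0).
\end{align*}
If $v$ reads $u$ through port $j$, set $\tau(\Call_{i,j}(v))=\tau(\Start_i(u))$. We compare these $k$-tuples lexicographically. By (\ref{eq:dfs}), passing from a cell to an argument affects $\tau$ as follows.
\begin{itemize}
\item In (V), $\tau$ decreases for the $\Start$ arguments. For the $\Val$ arguments, it is unchanged if the node has rank $0$. At an $i$-join it decreases, since the components above $i$ are unchanged and $w_ij3<w_i3$.
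\item In (S), $\tau$ is unchanged. Equation (C1) has no arguments.
\item In (C2), $\tau$ decreases for both arguments, since $w_i13<w_i20$ and $w_i0<w_i20$.
\item In (C3), $\tau$ is unchanged if the rank is below $i$. Otherwise the rank is $i$ and $j=1$, and $\tau$ decreases since $w_i0<w_i10$.
\end{itemize}
So $\tau$ is constant on any cycle. A cycle would therefore consist only of $\Val$ cells or only of $\Start$ and $\Call$ cells. In the first case it follows the edges of $\A$ forwards, and in the second case backwards. Both are impossible because $\A$ is acyclic. This proves the claim.

\medskip
Write $\nu(g)$ for the value of $g$ in $G$, set $\nu(*)=*$, and let $t_i(v)$ be the entry $t_i$ of the context of $v$. By induction on stages, all equations are defined and yield values such that
\begin{itemize}
\item $\Val(v)$ has value $\nu(g)$ if $v$ was created for the gate $g$;
\item $\Start_i(v)$ has value $*$ or $\nu(t_i(v))$;
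\item $\Call_{i,j}(v)$ has value $*$ or $\nu(t_i(u))$, where $v$ reads $u$ through port $j$.
\end{itemize}
Indeed, (V) is defined because $G$ is sound and both inputs of a join belong to the same gate. In (C2) we have $t_i(u)=g$, and in (C3) we have $t_i(u)=t_i(v)$. In (S), all arguments lie in $\{*,\nu(t_i(v))\}$, so the merge is defined. Condition (c) follows from (S).

Thus $\A$ has a solution. By Lemma~\ref{lem:solution}, $\T_{\B,k},\A\models\Val^1([g,\pi])$ iff $\nu(g)=1$. We take for $g$ the gate provided by (H), and for $\pi$ any context for it.
\end{proof}

Lemmas~\ref{lem:upper} and~\ref{lem:lower} prove Theorem~\ref{thm:transfer}.

\section{Rational Exponents}

Theorem~\ref{thm:transfer} requires an integer exponent. To reach the exponent $p/q$, we change the basis so that a computation of delay $d$ needs delay about $d^q$. The result of each slow operation is stored and then recomputed from scratch, and this is nested $q-1$ times. An algorithm uses the recomputation if it is short. Otherwise it uses the stored result and skips many slow gates.

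Let $\B$ be a basis with domain $D$, and let $q\ge2$. The domain of $\B^{(q)}$ is the set of non-empty words over $D$ of length at most $q$, where letters are identified with words of length one. Besides the constants, $\B^{(q)}$ has the following operations. Here $s$ is a possibly empty word, $\vec b=b_1,\dots,b_m$, and $s\vec b$ abbreviates $sb_1,\dots,sb_m$.
\begin{itemize}
\item For each fast $f$ of positive arity, the fast operation $\hat f(s\vec b)=s\,f(\vec b)$.
\item For each slow $f$, the slow operation $\hat f(s\vec b;\vec b)=s\,f(\vec b)$, where $|s|=q-1$.
\item For each slow $f$ and $c\in D$, the fast operation $\mathrm{push}_{f,c}(s\vec b;\vec b)=s\,f(\vec b)\,c$, where $|s|<q-1$.
\item The fast operation $\mathrm{pop}(sbb)=sb$.
\end{itemize}
The operations are undefined on arguments of any other form. The inputs after the semicolon are \emph{witnesses}, and all others are \emph{main inputs}.

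\begin{lemma}\label{lem:root}
Let $\K$ be admissible and $\alpha>0$ rational. If $\B$ represents $\K$ with exponent $\alpha$, then $\B^{(q)}$ represents $\K$ with exponent $q\alpha$.
\end{lemma}

\begin{proof}
(H) Let $G$ be a sound $\B$-circuit with a grading of height $d\ge1$. We construct in logspace a $\B^{(q)}$-circuit. Its gates are the sequences $g_1\cdots g_h$ of gates of $G$ such that $1\le h\le q$, the gates $g_1,\dots,g_{h-1}$ are slow, and $\lev(g_1)\ge\dots\ge\lev(g_h)$.

Consider such a sequence $\gamma g$ of length $h$. Let $f$ be the operation of $g$ and $\vec u$ its list of inputs. We define $\gamma g$ to be
\begin{itemize}
\item the constant $c$, if $g$ is the constant $c$ and $h=1$;
\item $\mathrm{push}_{f',c}(\gamma'\vec v;\vec v)$, if $g$ is the constant $c$ and $\gamma=\gamma'e$, where $e$ has operation $f'$ and inputs $\vec v$;
\item $\hat f(\gamma\vec u)$, if $g$ is fast and not a constant;
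\item $\hat f(\gamma\vec u;\vec u)$, if $g$ is slow and $h=q$;
\item $\mathrm{pop}(\gamma gg)$, if $g$ is slow and $h<q$.
\end{itemize}
Order the gates of $G$ linearly, such that lower levels come first and inputs precede the gates that read them. Pad all sequences to length $q$ with a new largest symbol. Then each new gate is lexicographically larger than its inputs. For witnesses this holds because their level is below $\lev(g_1)$. So the new circuit is acyclic. By induction along this order, it is sound, and the value of $g_1\cdots g_h$ is the word formed by the values of $g_1,\dots,g_h$.

Now set
\[
\lev'(g_1\cdots g_h)=\sum_{i<h}(\lev(g_i)-1)\,d^{\,q-i}+\lev(g_h)\,d^{\,q-h}.
\]
This number lies between $0$ and $d^q$. We check that $\lev'$ is a grading.
\begin{itemize}
\item For main inputs of $\hat f$ gates, the required inequality is inherited from $\lev$.
\item For main inputs of push gates, it follows from $\lev(v)\le\lev(e)-1$ for all $v$ in $\vec v$.
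\item For pop gates, it follows from $(\lev(g)-1)d+\lev(g)\le\lev(g)\,d$.
\item Every witness has $\lev'$ at most $(\lev(g_1)-1)d^{q-1}$, which is the first summand for the gate that reads it. If that gate is slow, its last summand is positive, so the inequality is strict.
\end{itemize}
Since $d^q=O(\log^{q\alpha}n)$ whenever $d=O(\log^\alpha n)$, this proves (H).

\medskip
(E) Let $G$ be a sound $\B^{(q)}$-circuit of delay at most $m^q$, where $m=O(\log^\alpha n)$. The \emph{length} of a gate is the length of its value. It can be computed in logspace by following first inputs to a constant and counting push and pop gates.

Let $u$ have length greater than $h\ge1$. An \emph{$h$-path from $u$} follows main inputs, visits only gates of length greater than $h$, and ends in a constant or in a push gate of length $h+1$. Any path along main inputs that visits only gates of length greater than $h$ can be extended to an $h$-path. By the definition of the operations, the first $h$ letters of the value do not change along an $h$-path.

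Let $p$ be a pop gate of length $h$. Call $p$ \emph{long} if some $h$-path from its input contains at least $m^{q-h}$ slow gates, and \emph{short} otherwise. If $p$ is long, let $z(p)$ be the first gate, in the order of the encoding, at which such a path ends. All this can be computed in $\FNL$.

Define a $\B$-circuit $G_1$ on the same gates as follows.
\begin{itemize}
\item A constant is replaced by its last letter, and $\mathrm{push}_{f,c}$ by the constant $c$.
\item An $\hat f$ gate applies $f$ to its main inputs.
\item A short pop gate becomes an identity gate.
\item Let $p$ be a long pop gate of length $h$. If $z(p)$ is a constant, then $p$ becomes the $h$-th letter of this constant. If $z(p)$ is a $\mathrm{push}_{f,c}$ gate, then $p$ applies $f$ to the main inputs of $z(p)$.
\end{itemize}
Every edge of $G_1$ corresponds to a non-empty path in $G$, so $G_1$ is acyclic. By induction, $G_1$ is sound and computes the last letter of each value of $G$.

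\medskip\noindent
{\bf Claim.} A path in $G_1$ that starts at a gate of length one has at most $qm$ slow gates.

\medskip\noindent
Along the path, the length grows by one after each short pop gate and is otherwise unchanged. Consider the part of the path on which the length is $h$, and let it have $t$ slow gates. If $h=q$, these are slow gates of $G$. If $h<q$, they are long pop gates, and we insert after each of them the $h$-path that it skips. In both cases we obtain a path in $G$ along main inputs that visits only gates of length at least $h$ and contains at least $t\,m^{q-h}$ slow gates.

If $h=1$, this path has at most $m^q$ slow gates. If $h>1$, it starts at the input of a short pop gate of length $h-1$ and extends to an $(h-1)$-path, so it has fewer than $m^{q-h+1}$ slow gates. Hence $t\le m$, and the claim follows.

\medskip
Apply (E) for $\B$ to the part of $G_1$ that is reachable from gates of length one. This yields the values of all these gates, and in particular of all witnesses.

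Next we compute the $h$-th letter of each gate of length greater than $h$. Follow first inputs to the end of an $h$-path. If it is a constant, read off the letter. If it is a $\mathrm{push}_{f,c}$ gate, apply $f$ to its witnesses.

Only last letters remain to be computed. For a slow gate of $G$, the last letter is determined by its witnesses. For a pop gate, it is the last but one letter of its input. Replace these gates in $G_1$ by the corresponding constants. The resulting circuit has delay $0$, and a second application of (E) completes the evaluation.
\end{proof}

\section{Non-Dichotomy below PTime}

We can now prove Points~1 and~2 of the introduction.

\begin{theorem}\label{thm:main}
Let $\K$ be one of $\NC^\alpha$ with rational $\alpha\ge2$, $\AC^\alpha$ with rational $\alpha\ge1$, $\AC^\alpha(\NL)$ with rational $\alpha>0$, or $\SAC^\alpha$ with integer $\alpha\ge1$. Then there is a Horn-$\ALCFI$-TBox $\T$ of depth one such that query evaluation w.r.t.\ $\T$ is $\K$-complete.
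\end{theorem}

\begin{proof}
Write $\alpha=p/q$. By Lemma~\ref{lem:bases} and, if $q\ge2$, Lemma~\ref{lem:root}, some basis represents $\K$ with exponent $p$. Apply Theorem~\ref{thm:transfer}.
\end{proof}

To compare these TBoxes, we use the usual upward collapse argument.

\begin{lemma}\label{lem:collapse}
If $\AC^\alpha(\NL)=\AC^\beta(\NL)$ for rationals $0\le\alpha<\beta$, then $\NC=\AC^\alpha(\NL)$. In particular, $\NC$ collapses.
\end{lemma}

\begin{proof}
Consider the function that receives an oracle circuit and a bit for each gate, of total length $n$, and updates all gates simultaneously $\lceil\log^\beta n\rceil$ times. One update is in $\FNL$. So the output bits can be decided in $\AC^\beta(\NL)$, and hence in $\AC^\alpha(\NL)$.

For $\gamma\ge\beta$, an oracle circuit of depth $O(\log^\gamma n)$ is evaluated by $O(\log^{\gamma-\beta}n)$ successive applications of this function. Thus $\AC^\gamma(\NL)\subseteq\AC^{\gamma-(\beta-\alpha)}(\NL)$. Repeating this brings any exponent below $\beta$. Since $\NC=\bigcup_\gamma\AC^\gamma(\NL)$, we obtain $\NC=\AC^\alpha(\NL)\subseteq\NC^{\lceil\alpha\rceil+2}$.
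\end{proof}

Write $\T\le\T'$ if the evaluation problem for each PEQ w.r.t.\ $\T$ reduces to that for some PEQ w.r.t.\ $\T'$. Call $\T$ \emph{$\PT$-hard} if some PEQ is $\PT$-hard w.r.t.\ $\T$. For rational $\alpha>0$, let $\T_\alpha$ be the TBox that Theorem~\ref{thm:main} provides for $\AC^\alpha(\NL)$.

\begin{theorem}[Non-Dichotomy]\label{thm:nondich}
\mbox{}
\begin{enumerate}
\item If $\NL\ne\NC\ne\PT$, then query evaluation w.r.t.\ each $\T_\alpha$ is neither in $\NL$ nor $\PT$-hard.
\item If $\NC$ does not collapse, then the same holds and, moreover, $\T_\alpha\le\T_\beta$ iff $\alpha\le\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Membership in $\NL$ gives $\AC^\alpha(\NL)=\AC^0(\NL)$, and thus $\NC=\NL$ by Lemma~\ref{lem:collapse}. Hardness for $\PT$ gives $\PT\subseteq\AC^\alpha(\NL)\subseteq\NC$.

(2) Each of $\NC=\NL$ and $\NC=\PT$ implies that $\NC$ collapses, the latter because $\PT$ has complete problems. So (1) applies. By completeness, $\T_\alpha\le\T_\beta$ iff $\AC^\alpha(\NL)\subseteq\AC^\beta(\NL)$. By Lemma~\ref{lem:collapse}, this holds iff $\alpha\le\beta$.
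\end{proof}

Finally, we ask whether every tractable TBox of depth one is at least in $\NC$ or $\PT$-hard. A \emph{comparator circuit} has wires that are initialized with bits, and a sequence of gates. Each gate acts on two distinct wires and replaces their values $x,y$ by $x\wedge y$ and $x\vee y$. The class $\CC$ consists of the problems that reduce to computing the final value of a wire \cite{MS92}. It is admissible by \cite[Theorems~10 and~11]{CFL14}.

Let $\T_{\CC}$ declare $c$, $c^-$, $s$ and $s^-$ functional and contain the CIs
\begin{align*}
\exists c.\top\sqcap\exists c^-.\top&\sqsubseteq\bot, & A\sqcap\exists c.A&\sqsubseteq\forall s.A,\\
A\sqcap\exists c^-.\top&\sqsubseteq\forall s.A, & \exists c^-.A&\sqsubseteq\forall s.A.
\end{align*}

\begin{theorem}\label{thm:cc}
Query evaluation w.r.t.\ $\T_{\CC}$ is $\CC$-complete. It is thus neither in $\NC$ nor $\PT$-hard, unless $\CC\subseteq\NC$ or $\CC=\PT$.
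\end{theorem}

\begin{proof}
For hardness, cut the wires of a comparator circuit at the gates and take the segments as individuals. Suppose a gate receives segments $a,b$ and puts their conjunction on $a'$ and their disjunction on $b'$. Then assert $c(a,b)$, $s(a,a')$ and $s(b,b')$. Assert $A$ for the initial segments with value $1$, and a concept name not in $\T_{\CC}$ for all segments. Each segment enters and leaves at most one gate, so the ABox is consistent. Its saturation contains $A(a)$ iff $a$ has value $1$.

For membership, note that consistency depends only on the role assertions and can be checked in logspace. In a consistent ABox with $n$ individuals, the assertions $c(a,b)$ form disjoint pairs of distinct individuals. We simulate $n$ rounds of saturation by a comparator circuit in which each individual holds one wire at a time. Initially, the wire of $a$ is $1$ iff $A(a)$ is asserted.

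In each round, apply a gate to every pair $c(a,b)$, with the conjunction going to the wire of $a$. Then reassign the wires. An individual for which $A$ is not asserted, and which has an $s$-predecessor that belongs to a pair, takes over the wire of this predecessor. Every other individual receives a new wire, which is $1$ iff $A$ is asserted for it. Since $s^-$ and $s$ are functional, the predecessor is unique and no wire is taken twice.

After $t$ rounds, the wire of $a$ is $1$ iff $A(a)$ is derived within $t$ parallel applications of the CIs. The circuit can be constructed in logspace, since the wire held by an individual is found by tracing $s$-predecessors. Hence the saturation is computable in $\mathsf{FCC}$.
\end{proof}

\section{Discussion}

For $\ALCFI$-TBoxes of depth one, the boundary of tractability is sharp and decidable \cite{LW17,HLPW17}. We have shown that the TBoxes on the tractable side realize every $\NC^k$ with $k\ge2$, the rational levels between them, and $\CC$. This needs only Horn rules of depth one together with functional and inverse functional roles. Three questions remain open.

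\smallskip\noindent
(1) Is it decidable whether query evaluation w.r.t.\ a given TBox of depth one is in $\NL$, or in $\mathsf{LogSpace}$, as conjectured in \cite{LW17}? Suppose that $\NL\ne\NC$ and that every TBox outside $\NL$ is hard for some fixed class. By Theorem~\ref{thm:main} and Lemma~\ref{lem:collapse}, that class must be contained in $\AC^\alpha(\NL)$ for all $\alpha>0$.

\smallskip\noindent
(2) Our upper bounds use the functionality of both $r_j$ and $r_j^-$, and they rely on distinct names denoting distinct elements. We do not know whether the hierarchy can be realized in $\mathcal{ALCF}$ at depth one, or without unique names.

\smallskip\noindent
(3) Which other depth bounds occur? In particular, is there a Horn-$\ALCFI$-TBox whose complexity is that of circuits of depth $\log^\alpha n$ for an irrational $\alpha$?

\end{document}
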